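# Optimal synthesis for a landfill model with a saturated singular arc

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimal time problem for the landfill model of Rapaport, Bayen, Sebbah, Donoso and Torrico, with a smooth unimodal growth rate $\mu$, when the singular arc has a barrier. We give an optimal feedback that is valid whether or not the extended target $\mathcal E_0$ meets the singular arc; the second case was left open. This feedback also corrects the known one. Stopping the re-circulation is optimal on the whole of $\mathcal E_0$ if and only if an explicit inequality holds on its boundary, and this inequality can fail for Haldane growth with linear solubilization.

Suppose in addition that the solubilization rate is concave and $1/\mu$ is convex in the inhibition range, or that $\mu$ is log-concave in that range. We then prove that the upper switching curve is continuous with at most two corners, and that the point of prior saturation is unique. The optimal trajectory is unique from every state on or above the singular level, and from almost every state. Without such a hypothesis, this curve can be discontinuous and uniqueness above the singular level can fail.

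**Key-words.** Minimal time control, singular arc, prior saturation, switching curve, landfill.

## 1 Introduction

Re-circulating the leachate of a landfill dissolves the solid waste and makes it available to bacteria. Too much dissolved substrate inhibits them, so the largest flow need not give the fastest treatment. Rapaport, Bayen, Sebbah, Donoso and Torrico [1] described this trade-off by a planar minimal time problem. As for fed-batch reactors [2], a singular arc keeps the dissolved substrate at the level of maximal growth. The difficult case is the one in which the pump cannot maintain this level to the end, that is, the singular arc has a *barrier*.

Optimal trajectories then typically leave the singular arc before the control saturates. This *prior saturation* was analyzed by Schättler and Jankovic [3], and for a fed-batch reactor by Bayen, Mairet and Mazade [4]; see also [5]. For general planar systems, Bayen and Cots [6] gave sufficient conditions for it, studied the local uniqueness of the exit point, and proved that the switching curve is tangent there to the outgoing bang arc. These results do not give the global shape of the switching curve.

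For landfills, the reference result is Theorem 1 of [1] (we use the numbering of the arXiv version). It states a feedback built on a switching curve $\mathcal C_1$, provided that an extended target $\mathcal E_0$ meets the singular arc. Three questions remain in [1]:

- Without this proviso, the existence of $\mathcal C_1$ is only observed numerically (Section 6.2).
- The continuity of $\mathcal C_1$ is conjectured, and corners are observed numerically (Remarks 2 and 3).
- The uniqueness of optimal trajectories is conjectured (Section 7).

In this work we remove the proviso and decide both conjectures. Continuity of $\mathcal C_1$ and uniqueness above the singular level hold under a convexity hypothesis H2. This hypothesis covers Haldane growth with any concave solubilization rate, hence the kinetics simulated in [1]. Both properties can fail without H2. Below the singular level, H2 gives uniqueness almost everywhere, but not everywhere: a trajectory with maximal flow can leave $\mathcal E_0$, come back, and save time. This possibility is overlooked in [1], whose Proposition 3 and Theorem 1 therefore need a correction. The main tool is a scalar switching equation $h=0$, together with a global estimate of the sign of $\partial h/\partial S_2$.

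The paper is organized as follows. Section 2 recalls the model. Section 3 applies Pontryagin's Principle and divides the state space. Section 4 determines where the re-circulation should stop for good (Proposition 1). Section 5 gives the optimal feedback (Theorem 1), and then its regularity and uniqueness under H2 (Theorem 2). Section 6 contains the two counterexamples, and Section 7 concludes.

## 2 Model and preliminaries

We write $x$ and $s$ for the unsolubilized and solubilized substrates ($S_1$ and $S_2$ in [1]), and $X=M-x-s$ for the biomass. The dynamics is

$$
\dot x=-uf(x),\qquad \dot s=uf(x)-\mu(s)X,\qquad u(t)\in[0,1], \tag{1}
$$

with measurable controls, on the invariant domain $\mathcal D=\{x>0,\ s>0,\ X>0\}$. Note that $\dot X=\mu X$. The target is $\mathcal T=\{x\le a,\ s\le b\}$, with $a,b>0$ and $a+b<M$. The minimal time to reach it is denoted by $V$.

We use the hypotheses of [1], with explicit smoothness and strict signs for $\mu'$.

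**H0.** $f\in C^1([0,M])$ is nondecreasing, $f(0)=0$, and $f>0$ on $(0,M]$.

**H1.** $\mu\in C^2([0,M])$, $\mu(0)=0$, and $\mu>0$ on $(0,M]$. There is $s^\star\in(b,M)$ such that $\mu'>0$ on $(0,s^\star)$ and $\mu'<0$ on $(s^\star,M]$.

Set

$$
r=\frac1\mu,\qquad g=\frac{\mu'}{\mu},\qquad w(x,s)=\frac{\mu(s)X}{f(x)} .
$$

Subscripts denote partial derivatives. One has

$$
w_x=-w\Big(\frac1X+\frac{f'}f\Big)<0,\qquad w_s=w\Big(g-\frac1X\Big). \tag{2}
$$

The *singular control* $u_s(x)=w(x,s^\star)$ keeps $s$ equal to $s^\star$. It decreases from $+\infty$ to $0$ on $(0,M-s^\star)$. It is therefore admissible exactly for $x\ge x_{\min}$, where $u_s(x_{\min})=1$.

An *orbit* is a trajectory with $u=1$, and $\Phi_t$ is the corresponding flow. Along an orbit, $\dot s=f(1-w)$. Each orbit is a graph $s=\sigma(x)$ with $\sigma'=w-1$, followed in the direction of decreasing $x$.

**Lemma 1.**

i. Along an orbit, if $w\ge1$ at some time, then $w>1$ at all later times. In particular, $s$ has no interior local minimum.

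ii. An orbit tends to $(0,0)$ in forward time. In backward time it meets $\{s=0\}$ transversally, in finite time, at a point where $X>0$.

iii. The orbit issued from a point $p$ with $s\ge s^\star$ leaves $\{s\ge s^\star\}$ for good at an abscissa $\xi(p)\le x_{\min}$. The inequality is strict unless $p=(x_{\min},s^\star)$.

*Proof.* Where $w=1$, one has $\dot w=-fw_x>0$. This gives i.

In forward time, $x\to0$ and $X$ increases, so $s$ converges, necessarily to a zero of $\mu$. In backward time, $x$ grows at a speed bounded below and $X$ cannot vanish. The orbit thus reaches $s=0$, where $\dot s=f>0$. This gives ii.

At the exit point in iii, one has $w\ge1$. If $w=1$, this point is the strict maximum of $s$ on the orbit, so it is $p$. ∎

The target is thus reachable. Filippov's compactness theorem [7] shows that optimal controls exist and that $V$ is lower semicontinuous.

## 3 Pontryagin's Principle and domain partition

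The sets $\mathcal Z_1$, $\mathcal C_0$, $\mathcal E_0$ and the sign analysis of the switching function in this section come from [1]. We prove what we use.

Let $\sigma_Z$ be the orbit through $(a,b)$, and set $\mathcal Z_1=\{x>a,\ s\le\sigma_Z(x)\}$. From $\mathcal Z_1$, the control $u=1$ reaches the target in time $\int_a^x d\eta/f(\eta)$, and every other control needs longer to bring $x$ down to $a$. It is therefore the only optimal control there.

For $s\ge b$, let

$$
T(x,s)=\int_b^s\frac{r(z)\,dz}{M-x-z},\qquad
G=T_s-T_x=\frac{r(b)}{M-x-b}+\int_b^s\frac{r'(z)\,dz}{M-x-z}.
$$

Thus $T$ is the time needed to reach $s=b$ with $u=0$. Along (1), $\dot T=ufG-1$. Hence any trajectory that starts from a point $p$ with $x\le a$, $s>b$, and first reaches the target at time $t_f$, satisfies

$$
t_f=T(p)+\int_0^{t_f}ufG\,dt. \tag{3}
$$

Put $x^\star=0$ if $G(0,s^\star)\le0$. Otherwise, let $x^\star$ be the supremum of the numbers $x<\min(a,M-s^\star)$ such that $G(x,s^\star)>0$. The function $\varphi$ of [1] satisfies $G=r(b)(1-\varphi)/(M-x-b)$, so $x^\star$ is the number $S_1^\star$ of [1].

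**From now on we assume H0, H1 and the barrier condition**

$$
0\le x^\star<x_{\min}. \tag{4}
$$

Theorem 1 of [1] requires in addition that $x^\star>0$.

**Lemma 2.** One has $G>0$ for $0<x<x^\star$. For $x\in(x^\star,a]$, the function $G(x,\cdot)$ has exactly one zero $c(x)$ in $(b,s^\star)$, where it changes sign from $+$ to $-$. The function $c$ is $C^1$, and

$$
\kappa:=-c'=G_x/G_s>0 .
$$

If $0<x^\star<a$, then $c(x)\to s^\star$ as $x\downarrow x^\star$. If $x^\star=0$, then $c(x)$ tends to the zero $c(0)\in(b,s^\star]$ of $G(0,\cdot)$.

*Proof.* We have $G(x,b)>0$ and $G_s=r'/X$. So $G$ decreases in $s$ before $s^\star$ and increases after. For $b<s\le s^\star$, the function

$$
(M-x-b)G=r(b)+\int_b^sr'(z)\frac{M-x-b}{M-x-z}\,dz
$$

has a negative derivative in $x$. This gives the first claim.

It also shows that, for $x^\star<x\le\min(a,M-s^\star)$, the function $G(x,\cdot)$ takes a negative value below $s^\star$. For $x>M-s^\star$, one has $G\to-\infty$ as $X\to0$. The remaining claims follow from the implicit function theorem and the monotonicity in $s$. ∎

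Let $\mathcal C_0$ be the graph of $c$, which is empty if $x^\star=a$. Define, as subsets of $\mathcal D$,

$$
\mathcal E_0=\{x\le x^\star,\ s>b\}\cup\{x^\star<x\le a,\ b<s\le c(x)\},\qquad
\mathcal Z_+=\{x>x^\star,\ s\ge s^\star\}.
$$

The set $\mathcal L=\mathcal E_0\cup\mathcal T$ is closed in $\mathcal D$, and it is stable under decreasing $x$ or $s$.

Consider now an optimal trajectory issued from outside $\mathcal Z_1\cup\mathcal T$. Pontryagin's Principle [7] provides a nonzero triple $(\lambda_0,\lambda_1,\lambda_2)$ with $\lambda_0\ge0$. With $\phi=\lambda_2-\lambda_1$, it satisfies

$$
\dot\lambda_1=-uf'\phi-\lambda_2\mu,\qquad \dot\lambda_2=\lambda_2(\mu'X-\mu),\qquad \lambda_0+uf\phi-\lambda_2\mu X=0 .
$$

Moreover, $u=0$ where $\phi>0$ and $u=1$ where $\phi<0$. At the final time $t_f$, both $\lambda_1$ and $\lambda_2$ are nonnegative, $\lambda_1=0$ if $x<a$, and $\lambda_2=0$ if $s<b$.

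If $\lambda_2\equiv0$, then $\lambda_1>0$, $u\equiv1$ and $x(t_f)=a$, so the trajectory starts in $\mathcal Z_1$. Hence $\lambda_2>0$ and $s(t_f)=b$. It follows that $\lambda_0>0$, and we take $\lambda_0=1$. The positive function $q=\lambda_2\mu X$ satisfies

$$
q=1+f\min(0,\phi)\le1,\qquad \dot q=ufg\,q,\qquad \dot\phi=uf'\phi+gq. \tag{5}
$$

**Lemma 3.** Along such a trajectory, the following hold.

i. If $s(t)<s^\star$ and $\phi(t)\ge0$, then $u=0$ on $[t,t_f]$.

ii. If $s(t)>s^\star$ and $\phi(t)\ge0$, then $u=0$ on $[0,t]$.

iii. The times at which $s\ge s^\star$ form an interval. If $s(t)>s^\star$ and $\phi(t)<0$, then $\phi<0$ from $t$ up to and including the last of these times.

iv. If $t<t_f$ and $u=0$ on $[t,t_f]$, then the state at time $t$ is in $\mathcal E_0$. If also $\phi(t)=0$, then $G=0$ or $x=a$ at that state.

*Proof.* By (5), the function $\phi\exp(-\int_0^t uf')$ increases strictly while $s<s^\star$ and decreases strictly while $s>s^\star$. Since $u=0$ makes $s$ decrease, i and ii follow.

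By i, an excursion below $s^\star$ that returns to $s^\star$ must use $u=1$. Lemma 1.i excludes this. The rest of iii follows from the monotonicity above and Lemma 1.iii.

On a final arc with $u=0$, one has $\phi\ge0$ and $q=1$, so $\dot\phi=g=\dot G$. Also $\lambda_2(t_f)=r(b)/X=G$ at the final point. Therefore

$$
G=\phi+\lambda_1(t_f)\ge0
$$

on the whole arc. Lemma 2 and the transversality conditions give iv. ∎

## 4 Characterization of optimal solutions with constant control

Let

$$
\mathcal E=\{x\le a,\ s>b,\ V=T\}
$$

be the set from which $u=0$ is optimal until the target. Let $\mathcal K\subset\mathcal E$ be the set from which another control is optimal too.

**Proposition 1.**

i. There is a continuous function $e$ on $(x^\star,a]$, with $b<e\le c$ and $e=c$ near $x^\star$, such that
$$
\mathcal E=\{x\le x^\star,\ s>b\}\cup\{x^\star<x\le a,\ b<s\le e(x)\}.
$$

ii. The set $\mathcal K$ lies on the graph of $e$. It contains $(x,e(x))$ whenever $e(x)<c(x)$.

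iii. One has $\mathcal E=\mathcal E_0$ if and only if
$$
\kappa+w\ge1\quad\text{on }\mathcal C_0. \tag{6}
$$
If (6) is strict at every point, or if $\mathcal C_0$ is empty, then $\mathcal K=\emptyset$.

*Proof.* For $x\le x^\star$, identity (3) and Lemma 2 show that $u=0$ is the only optimal control. Lemma 3.iv gives $\mathcal E\subset\mathcal E_0$.

A point $p$ with $x\le a$, $s>b$ is outside $\mathcal E$ exactly when some control gives $t+T(x(t),s(t))<T(p)$ at a time $t$ before the target is reached. This is an open condition. By dynamic programming, $\mathcal E$ is stable under decreasing $s$ in $\{s>b\}$. So $\mathcal E$ has the stated form, with $e$ upper semicontinuous and $b\le e\le c$.

A point strictly below the graph of $e$ is not in $\mathcal K$. Otherwise, we could precede its second optimal trajectory by an optimal vertical arc, contrary to Lemma 3.i.

Next, let $p=(x,s)$ with $x^\star<x\le a$ and $b\le s<c(x)$. Suppose that $p$ is a limit of points $p_n\in\{x\le a,\ s>b\}\setminus\mathcal E$. Near $p$, one has $G>0$ and $s<s^\star$. There is $\tau>0$ such that trajectories from $p_n$ stay in this neighborhood during $[0,\tau]$, for large $n$.

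An optimal trajectory from $p_n$ has $\int ufG\,dt<0$. It therefore neither ends nor starts a final arc $u=0$ before time $\tau$. By Lemma 3.i, it uses $u=1$ on $[0,\tau]$. Lower semicontinuity of $V$ now yields

$$
\tau+V(\Phi_\tau p)\le T(p). \tag{7}
$$

Apply (7) at $(x,e(x))$ when $e(x)<c(x)$. It gives $e(x)>b$ and $(x,e(x))\in\mathcal K$, which completes ii. It also shows that a point strictly below the graph of $e$ cannot be such a limit. Hence $e$ is lower semicontinuous.

On $\mathcal C_0$, with $u=1$, one has

$$
\dot G=f|G_s|(\kappa+w-1). \tag{8}
$$

If (6) fails at a point, a short arc $u=1$ followed by $u=0$ makes the integral in (3) negative. That point is then in $\mathcal E_0\setminus\mathcal E$.

Conversely, assume (6). Then $u(1-\kappa(x))\le w(x,c(x))$ for all $u\in[0,1]$. The quantity $y=s-c(x)$ therefore satisfies, locally,

$$
\dot y=f\,[u(1-\kappa(x))-w(x,s)]\le C|y| .
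$$

By Gronwall's lemma, no trajectory leaves $\mathcal E_0$ before reaching the target. Since $G\ge0$ on $\mathcal E_0$, (3) gives $V=T$ there.

The same argument applies to the part of $\mathcal E_0$ with $x$ close to $x^\star$. Indeed, $w>1$ on the corresponding part of $\mathcal C_0$, by (4) and Lemma 2. Thus $e=c$ near $x^\star$.

Finally, suppose that (6) is strict. An arc $u=1$ issued from $\mathcal C_0$ enters $\{G>0\}$ at once, so it is not optimal by (3). Hence $\mathcal K=\emptyset$. ∎

## 5 Optimal synthesis in the non admissible case

### 5.1 An optimal feedback for all $x^\star\ge0$

We use two explicit strategies from a point $p=(x,s)\in\mathcal Z_+$.

- The *approach path* $A_t(p)$ uses $u=0$ until $s=s^\star$. If $x>x_{\min}$, it continues with $u=u_s$ until $x=x_{\min}$. Its duration $\tau(p)$ is finite.
- The *direct strategy* uses $u=1$ until the first point of $\mathcal L$, and then $u=0$ until the target. Its duration is denoted by $\Theta(p)$.

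Let $\sigma$ be the orbit through $p$, and let $x_0(p)$ be the abscissa at which it enters $\mathcal L$. Define

$$
h(p)=\int_{x_0(p)}^{x}g(\sigma(\eta))\,d\eta. \tag{9}
$$

**Lemma 4.**

i. After its entry point, the orbit stays in the interior of $\mathcal L$. The functions $x_0$, $\Theta$ and $h$ are continuous on $\mathcal Z_+$.

ii. If $\xi(p)\le x^\star$, then $h(p)<0$. On $(x^\star,x_{\min}]\times\{s^\star\}$, one has $h>0$.

iii. There is $\varepsilon_0>0$ such that every $p\in\mathcal Z_+$ with $X\le\varepsilon_0$ satisfies $p\notin\mathcal Z_1$ and $h(p)<0$.

*Proof.* The orbit enters $\mathcal L$ either at $x=x^\star$, or after crossing $s^\star$ downward. In the second case, both coordinates decrease strictly from then on. In both cases it stays in the interior afterwards. The entry time is therefore continuous, which proves i. Item ii follows from the sign of $g$.

For iii, Lemma 1.ii shows that $X$ is bounded away from zero on $\mathcal Z_1$. Let $p\notin\mathcal Z_1$. By ii, we may assume that $\xi=\xi(p)>x^\star$. Let $\theta$ be the entry time in $\mathcal L$. Before the crossing, $g\le0$ and $f\ge f(\xi)$. After it, $g\ge0$ and $f\le f(\xi)$. Hence

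$$
h(p)=\int_0^\theta gf\,dt\le f(\xi)\int_0^\theta g\,dt .
$$

After the crossing, $b\le s\le s^\star$, $X\ge M-x_{\min}-s^\star$ and $\dot X\ge\mu(b)X$. So this part of $\int g\,dt$ is bounded independently of $p$.

Fix $d>0$ with $M-2d>s^\star$. We have $x(t)\le d$ for $t\ge\int_d^Md\eta/f$, and $X(t)\le d$ for $t\le\ln(d/X(p))/\mu(s^\star)$. Between these times, $s\ge M-2d$, so $g$ is at most a fixed negative number. Thus $\int_0^\theta g\,dt\to-\infty$ uniformly as $X(p)\to0$. ∎

Item iii replaces the comparison with the orbit through $(x^\star,s^\star)$ used in [1], which is not available when $x^\star=0$.

**Proposition 2.** Every optimal trajectory from $p\in\mathcal Z_+\setminus\mathcal Z_1$ follows the approach path up to a time $t_1\ge0$, and then the direct strategy from $p_1=A_{t_1}(p)$. Moreover, one of the following holds:

- $p_1\notin\mathcal Z_1$ and $h(p_1)\ge0$, with equality if $t_1>0$;
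- $p_1$ is on the graph of $\sigma_Z$, $t_1>0$ and $h(p_1)\le0$.

*Proof.* Let $[0,t_*]$ be the set of times at which $s\ge s^\star$.

Suppose that $\phi(t_*)\ge0$. Then $u=0$ afterwards, and Lemma 3.iv gives $x(t_*)\le x^\star$. In particular, $t_*>0$. By (4), $s$ decreases strictly near $t_*$ whatever the control. Thus $s>s^\star$ and $\phi>0$ just before $t_*$. Lemma 3.ii then gives $x(0)=x(t_*)\le x^\star$, a contradiction.

So $\phi(t_*)<0$. Let $t_1<t_2$ be the ends of the component of $\{\phi<0\}$ that contains $t_*$. At any time $t<t_1$ with $s(t)>s^\star$, Lemma 3.iii gives $\phi(t)\ge0$, and so $u=0$ on $[0,t]$. On $[0,t_1]$, the trajectory is therefore a vertical segment followed by a segment of $\{s=s^\star\}$. This is a part of the approach path.

If $t_2<t_f$, then $\phi(t_2)=0$ and $s(t_2)<s^\star$. By Lemma 3, $u=0$ afterwards, and the state at $t_2$ lies in $\mathcal E_0$, on $\mathcal C_0$ or on $\{x=a\}$. By Lemma 4.i, it is the entry point in $\mathcal L$. Since $s(t_2)>b$, we have $p_1\notin\mathcal Z_1$.

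If $t_2=t_f$, then $\lambda_1(t_f)\ge\lambda_2(t_f)>0$, so the final point is $(a,b)$. Hence $p_1$ is on the graph of $\sigma_Z$, and $t_1>0$.

In both cases, (5) gives

$$
q(t_2)=q(t_1)\exp h(p_1).
$$

The conclusions follow because $q\le1$, with $q(t_1)=1$ if $t_1>0$ and $q(t_2)=1$ if $t_2<t_f$. ∎

Consequently, on $\mathcal Z_+$,

$$
V(p)=\min_{0\le t\le\tau(p)}\big\{t+\Theta(A_t(p))\big\}. \tag{10}
$$

Let $\mathcal B$ be the set of $p\in\mathcal Z_+$ for which this minimum is attained at $t=0$. It is closed in $\mathcal Z_+$, and

$$
\mathcal Z_1\cap\mathcal Z_+\subset\mathcal B\subset\{h\ge0\}\cup\mathcal Z_1. \tag{11}
$$

Now let $p\notin\mathcal Z_1\cup\mathcal T$ with $s<s^\star$. Let $\theta\le\infty$ be the first time at which its orbit reaches $s^\star$. If $\theta<\infty$, this happens at an abscissa $x\ge x_{\min}$, hence in $\mathcal Z_+$. By Lemma 3, an optimal trajectory follows the orbit, and either stops for good in $\mathcal E_0$ or goes on until time $\theta$. Thus

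$$
V(p)=\min\Big(\{t+T(\Phi_tp):0\le t<\theta,\ \Phi_tp\in\mathcal E_0\}\cup\{\theta+V(\Phi_\theta p)\}\Big), \tag{12}
$$

where the last term is omitted if $\theta=\infty$. Formulas (10) and (12) determine $\mathcal B$ and $\mathcal E$ by minimizations in one variable.

**Theorem 1.** Assume H0, H1 and (4), the value $x^\star=0$ being allowed.

i. The feedback
$$
u^\star[x,s]=\begin{cases}
0&\text{on }\mathcal E,\text{ and on }\mathcal Z_+\setminus\mathcal B\text{ when }s>s^\star,\\
u_s(x)&\text{on }\mathcal Z_+\setminus\mathcal B\text{ when }s=s^\star,\\
1&\text{elsewhere}
\end{cases} \tag{13}
$$
is optimal. Its trajectories are understood as concatenations of the corresponding arcs.

ii. One has $X>\varepsilon_0$ on $\mathcal B$. Hence every optimal trajectory from a point of $\mathcal Z_+$ with $X\le\varepsilon_0$ begins with a nontrivial part of the approach path. In particular, the singular arc is used.

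iii. The set $\mathcal B$ contains a neighborhood in $\mathcal Z_+$ of $(x^\star,x_{\min}]\times\{s^\star\}$. There is $\tilde x>x_{\min}$ such that all optimal singular arcs lie in $\{x\ge\tilde x\}$.

*Proof.* Item ii follows from (11) and Lemma 4.iii.

If $p$ is close enough to a point of the segment in iii, its whole approach path lies in $\{h>0\}$. So either $p\in\mathcal Z_1$, or Proposition 2 forces $t_1=0$. In both cases the direct strategy is the only optimal one. This proves iii, and shows that (13) takes its values in $[0,1]$.

The feedback is optimal on $\mathcal E\cup\mathcal Z_1$. From $\mathcal Z_+$, an optimal trajectory follows the approach path to a point of $\mathcal B$. By dynamic programming, it is also optimal to start the direct strategy at the first point of $\mathcal B$ on that path. The orbit then stays in $\mathcal B$ as long as it is in $\mathcal Z_+$, and it enters $\mathcal L$ at a point of $\mathcal E\cup\mathcal T$. This is the trajectory generated by (13).

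From any remaining state, an optimal trajectory follows the orbit to a point of $\mathcal E\cup\mathcal Z_+$. Dynamic programming again allows us to take the first such point. ∎

### 5.2 Regularity of the switching curve and uniqueness

We now add the following hypothesis.

**H2.** At least one of these conditions holds:

- (a) $f$ is concave, and $1/\mu$ is convex on $[s^\star,M]$;
- (b) $\ln\mu$ is concave on $[s^\star,M]$.

For Haldane's law, $1/\mu=(K_s/s+1+s/K_i)/\bar\mu$ is convex. So (a) holds, for instance, with a linear or Michaelis–Menten rate $f$. Aiba's law $\mu=\bar\mu s\exp(-s/K_i)/(K_s+s)$ satisfies (b), with no further condition on $f$.

The next lemma is the main estimate.

**Lemma 5.** Assume H2, and let $p=(x,s)\in\mathcal Z_+$ satisfy $h(p)=0$. Near $p$, the function $h$ is $C^1$, and

$$
h_s(p)<0,\qquad h_x+(w-1)h_s=g. \tag{14}
$$

The only exception is when $\mathcal C_0\ne\emptyset$ and the orbit of $p$ passes through $(a,c(a))$. In that case, $h$ is near $p$ the maximum of two $C^1$ functions that vanish at $p$, satisfy (14), and have different values of $h_s(p)$.

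*Proof.* By Lemmas 1 and 4, we have $x^\star<\xi<x_{\min}$ and $x_0<\xi\le x$. Along the orbit $\sigma$ of $p$, one has $g>0$ on $[x_0,\xi)$, $g\le0$ on $[\xi,x]$, and $w>1$ on $[x_0,\xi]$. In particular, the orbit is transversal to $\mathcal C_0$ and to $\{x=a\}$ at its entry point.

Thus $x_0$ is $C^1$ near $p$, except in the corner case. There, $x_0$ is the minimum of $a$ and of the abscissa at which the orbit crosses the local continuation of $\mathcal C_0$. Since $g>0$ at the entry point, $h$ is then the maximum of the two corresponding integrals. The computation below applies to each of them. The second relation in (14) is the derivative of (9) along the orbit.

*The variation of $h$.* As functions of $\eta\in[x_0,x]$ along the orbit, set

$$
E(\eta)=\exp\int_{x_0}^\eta g(\sigma),\qquad J=fwE=\mu XE .
$$

Then $E'=gE$ and $E(x_0)=E(x)=1$. Using $\sigma'=w-1$, $X'=-w$ and (2), we find

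$$
J'/J=g(w-1)-w/X+g=w_s .
$$

So $J$ solves the variational equation, and the derivative of $\sigma(\eta)$ with respect to the height $s$ of $p$ is $J(\eta)/J(x)$. Therefore

$$
J(x)\,h_s(p)=\beta+\int_{x_0}^xg'(\sigma)J\,d\eta. \tag{15}
$$

For an entry through $\{x=a\}$, we have $\beta=0$. For an entry through $\mathcal C_0$, differentiating $\sigma(x_0)=c(x_0)$ gives

$$
\beta=\frac{gJ}{\kappa+w-1}\Big|_{x_0}>0 .
$$

This difference gives the last claim of the lemma.

*Below the singular level.* On $[x_0,\xi]$, let $\rho=J/(w-1)$. Since $\kappa>0$, we have $\beta\le(g\rho)(x_0)$ in both cases. By (2),

$$
\rho'=\frac{-w_xJ}{(w-1)^2}=\frac{w^2}{(w-1)^2}\Big(f'+\frac fX\Big)E>f'E .
$$

Now $g'(\sigma)J=\rho\,(g\circ\sigma)'$, and $g=0$ at $\xi$. Integration by parts yields

$$
\beta+\int_{x_0}^\xi g'(\sigma)J\,d\eta\le-\int_{x_0}^\xi g\rho'\,d\eta<-\int_{x_0}^\xi f'E'\,d\eta\le0. \tag{16}
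$$

*Above the singular level.* Under H2(b), $g'(\sigma)\le0$ on $[\xi,x]$, so (15) and (16) give $h_s(p)<0$.

Under H2(a), we use $g'-g^2=-r''/r$ to write

$$
g'(\sigma)J=\frac{d}{d\eta}(gfE)-\frac{r''}{r}fE-f'E' .
$$

The product $gfE$ vanishes at $\xi$ and is nonpositive at $x$. Also $r''\ge0$ on this part of the orbit. Hence

$$
\int_\xi^xg'(\sigma)J\,d\eta\le-\int_\xi^xf'E'\,d\eta .
$$

Adding (16) and using $E(x)=E(x_0)$, we obtain

$$
J(x)\,h_s(p)<-\int_{x_0}^xf'E'\,d\eta=-\int_{x_0}^x\big(f'(\eta)-f'(\xi)\big)E'(\eta)\,d\eta\le0 .
$$

The last inequality holds because both factors are nonnegative before $\xi$ and nonpositive after it. ∎

**Proposition 3.** Assume H2. The function $h(\cdot,s^\star)$ has exactly one zero $\bar x_h$, and $\bar x_h>x_{\min}$. The set $\{h=0\}$ is the graph of a continuous function $\zeta_h$ on $(x^\star,\bar x_h]$, with $\zeta_h>s^\star$ except at $\bar x_h$. In $\mathcal Z_+$,

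$$
\{h\ge0\}=\{x\le\bar x_h,\ s\le\zeta_h(x)\}.
$$

Along an approach path, once $h\ge0$, one has $h>0$ at all later times.

*Proof.* A continuous function on an interval that decreases strictly near each of its zeros has at most one zero. It is positive before that zero and negative after it. By Lemma 5, this applies to $h(x,\cdot)$.

It also applies to $h(\cdot,s^\star)$. Indeed, its zeros satisfy $x>x_{\min}$ by Lemma 4.ii, and (14) gives $h_x=(1-w)h_s<0$ there.

Lemma 4 provides the signs at the ends of these intervals, and hence the existence of the zeros. The implicit function theorem, applied to each $C^1$ branch, gives continuity. The last claim follows because $s$, and then $x$, decreases along an approach path. ∎

By Lemma 1, the set $\{\sigma_Z\ge s^\star\}\cap(a,M)$ is either empty or a compact interval containing $x_{\min}$. Let $\zeta_Z=\sigma_Z$ on this set and $\zeta_Z=s^\star$ elsewhere. Extend $\zeta_h$ by $s^\star$ beyond $\bar x_h$, and define

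$$
\zeta=\max(\zeta_h,\zeta_Z),\qquad \bar x=\sup\{x:\zeta(x)>s^\star\}\in(x_{\min},M-s^\star).
$$

The switching curve $\mathcal C_1$ is the graph of $\zeta$ over $(x^\star,\bar x]$.

**Theorem 2.** Assume H0, H1, H2 and (4), the value $x^\star=0$ being allowed.

i. The feedback (13) is optimal with
$$
\mathcal B=\{x^\star<x\le\bar x,\ s^\star\le s\le\zeta(x)\}.
$$
Every optimal singular arc is left at the same point of prior saturation $(\bar x,s^\star)$.

ii. The function $\zeta$ is continuous, $\zeta>s^\star$ on $(x^\star,\bar x)$, and $\zeta(\bar x)=s^\star$. On $(x^\star,\bar x)$, it is $C^1$ except for at most two corners. These are the point of $\mathcal C_1$ whose orbit passes through $(a,c(a))$, and the point where $\zeta_h=\zeta_Z$, whenever such points exist in this interval.

iii. If $x^\star>0$, then $\zeta(x)\to s^\star$ as $x\downarrow x^\star$. If $x^\star=0$, then $\zeta(x)$ tends to the unique root $\zeta_0\in[s^\star,M)$ of
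$$
\Psi(s):=\int_{c(0)}^{s}\frac{\mu'(z)}{\mu(z)^2(M-z)}\exp\big(f'(0)T(0,z)\big)\,dz=0 .
$$
One has $\zeta_0>s^\star$ if and only if $G(0,s^\star)<0$.

iv. The optimal trajectory is unique from every state with $s\ge s^\star$, and from almost every state of $\mathcal D$. It is unique from every state if $\mathcal C_0$ is empty, or if $\kappa+w>1$ on $\mathcal C_0$.

*Proof.* **i.** The set in the statement is $\mathcal B'=\{h\ge0\}\cup(\mathcal Z_1\cap\mathcal Z_+)$. Take an optimal trajectory as in Proposition 2. Then $p_1\in\mathcal B'$.

We claim that no earlier point of the approach path is in $\mathcal B'$. Such a point cannot be in $\mathcal Z_1$, where only $u=1$ is optimal. Nor can it satisfy $h\ge0$: Proposition 3 would then give $h(p_1)>0$, although $t_1>0$.

So $t_1$ is the first time at which the approach path meets $\mathcal B'$. This proves i, and also uniqueness from $\mathcal Z_+$.

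**ii.** Continuity and the comparisons with $s^\star$ follow from Proposition 3 and the description of $\zeta_Z$. Along an orbit in $\mathcal Z_+$, the function $h$ decreases strictly with $x$. Hence each orbit meets the graph of $\zeta_h$ at most once, and each of the two exceptional points is unique.

On each $C^1$ branch, (14) gives

$$
\zeta_h'=w-1-\frac{g}{h_s},\qquad\text{whereas}\qquad \sigma_Z'=w-1. \tag{17}
$$

Away from the exceptional points, $\zeta$ coincides locally with one $C^1$ function. At these points $g<0$, so the two slopes in (17), or those of the two branches of $\zeta_h$, are different.

**iii.** Near $x^\star$, we have $\zeta_Z=s^\star$, so only $\zeta_h$ matters. If $x^\star>0$, fix $s\in(s^\star,M-x^\star)$. For $x$ close to $x^\star$, the orbit from $(x,s)$ reaches $x^\star$ before $s^\star$. Thus $h(x,s)<0$ and $\zeta_h(x)<s$.

If $x^\star=0$, fix $s\in[s^\star,M)$ and let $x\to0$. On bounded time intervals, $s(t)$ converges to the solution of $\dot z=-\mu(z)(M-z)$, $z(0)=s$. Moreover,

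$$
\frac{f(x(t))}{f(x)}=\exp\Big(-\int_0^tf'(x(t'))\,dt'\Big)\longrightarrow\exp(-f'(0)t).
$$

The entry time in $\mathcal L$ tends to $T(0,s)-T(0,c(0))$. Writing $h=\int gf\,dt$ and changing variables from $t$ to $z$, we get

$$
\frac{h(x,s)}{f(x)}\longrightarrow\exp\big(-f'(0)T(0,s)\big)\,\Psi(s).
$$

The function $\Psi$ is nonnegative at $s^\star$, and positive there exactly when $c(0)<s^\star$, that is, when $G(0,s^\star)<0$. It decreases strictly to $-\infty$ on $[s^\star,M)$. Proposition 3 now gives $\zeta_h(x)\to\zeta_0$.

**iv.** Uniqueness is already known on $\mathcal Z_+$, on $\mathcal Z_1$ and for $x\le x^\star$. Consider two distinct optimal trajectories from another point $p$. Both follow the orbit of $p$, and they separate at a point $p'\in\mathcal K$, where one stops and the other goes on. If $\mathcal K=\emptyset$, this is impossible, and Proposition 1.iii gives the last claim.

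If $p'=p$, then $p$ lies on the graph of $e$, which is a null set. Otherwise, Lemma 3.iv shows that $p'=(a,e(a))$ or $p'\in\mathcal K\cap\mathcal C_0$. It remains to show that the orbits through $\mathcal K\cap\mathcal C_0$ fill a null set.

At a point $p'=(x',c(x'))$ of $\mathcal K\cap\mathcal C_0$, we have $\kappa+w\ge1$ by (8). Suppose first that $\kappa+w>1$. The optimal arc $u=1$ from $p'$ passes at once strictly below $\mathcal C_0$. By Proposition 1.ii, it cannot pass strictly below the graph of $e$. Thus $e<c$ immediately to the left of $x'$, while $e(x')=c(x')$. So $x'$ is an endpoint of a component of the open set $\{e<c\}$. There are countably many such points.

Suppose now that $\kappa+w=1$. Label each orbit by the abscissa $\ell$ at which it meets $\{s=0\}$. By Lemma 1.ii, $\ell$ is a $C^1$ submersion on $\mathcal D$. The orbit is tangent to $\mathcal C_0$ at $p'$, so $x'$ is a critical point of $x\mapsto\ell(x,c(x))$. By Sard's theorem, the corresponding labels form a null set. Its preimage under $\ell$ is null too. ∎

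**Remark.** Since $g=0$ at $(\bar x,s^\star)$, formula (17) shows that $\mathcal C_1$ is tangent there to the outgoing orbit. This agrees with the tangency property of Bayen and Cots [6].

## 6 Examples and discussion

### 6.1 The set $\mathcal E$ can be smaller than $\mathcal E_0$

Take

$$
f(x)=x,\qquad \mu(s)=\frac{s}{1+s+s^2},\qquad M=5,\qquad a=4,\qquad b=10^{-6}.
$$

Hypotheses H0, H1 and H2(a) hold, with $s^\star=1$, $\mu(s^\star)=1/3$ and $x_{\min}=1$. With $m=5-x$, partial fractions give

$$
G(x,1)=\frac3{m-1}-\frac{\ln(1/b)}{m^2}-r(m)\Big(\frac1{m-1}-\frac1{m-b}\Big)+\Big(1-\frac1{m^2}\Big)\ln\frac{m-b}{m-1}.
$$

Hence $G(0,1)>0.10$ and $G(1,1)<-0.03$. It follows that $0<x^\star<x_{\min}$, so the hypotheses of Theorem 1 of [1] hold.

Since $0<c<1$ on $[2,4]$, the mean value theorem gives $x\in(2,4)$ with $\kappa(x)<1/2$. At the corresponding point of $\mathcal C_0$, we have $\mu\le1/3$, $X<3$ and $f>2$, so $w<1/2$. Thus (6) fails.

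By Proposition 1, $e<c$ on an interval. The control $u=0$, prescribed by Proposition 3 and Theorem 1 of [1], is therefore not optimal on a nonempty open subset of $\mathcal E_0$. Moreover, at least two optimal trajectories start from each point of an arc of the graph of $e$. In particular, "almost every" cannot be replaced by "every" in Theorem 2.iv.

### 6.2 Hypothesis H2 cannot be dropped

**Proposition 4.** Consider data satisfying H0, H1, H2 and $x^\star<x_{\min}\le a$, such as those of Section 6.1. There are growth rates satisfying H1, equal to $\mu$ on $[0,s^\star]$ and arbitrarily close to $\mu$ in the uniform norm, with the following properties.

i. On some vertical line, a point of $\mathcal B$ lies above a point of $\mathcal Z_+\setminus\mathcal B$. No single threshold $\zeta$ describes the synthesis.

ii. On some segment of initial states in $\{s>s^\star\}$, the optimal switching point from $u=0$ to $u=1$ has no continuous selection.

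iii. From some state of this segment, there are at least two optimal trajectories.

*Proof.* Since $\xi\le x_{\min}\le a$, the sets $\mathcal Z_1$ and $\mathcal Z_+$ are disjoint. Thus $\zeta=\zeta_h$.

Fix $x_1\in(x_{\min},\bar x)$, and let $\gamma$ be the orbit through $(x_1,\zeta(x_1))$. There $w<1$. So, in forward time, $\gamma$ rises to a highest point $(\hat x,\hat s)$, with $\hat s>s^\star$ and $x^\star<\hat x<x_{\min}$.

Choose $x_{\min}<x_-<x_1<x_+<\bar x$ such that $\gamma>s^\star$ on $[\hat x,x_+]$. Since $h$ decreases strictly with $x$ along $\gamma$,

$$
\gamma(x_-)<\zeta(x_-),\qquad \gamma(x_+)>\zeta(x_+). \tag{18}
$$

Let $\chi$ be smooth, bounded and nondecreasing, with $\chi=0$ on $(-\infty,-2]$ and $\chi'=1$ on $[-1,0]$. Set

$$
\mu_\delta(s)=\mu(s)\exp\Big(-\delta^{1/4}\chi\Big(\frac{s-\hat s}{\delta}\Big)\Big).
$$

For small $\delta>0$, this function satisfies H1 and equals $\mu$ on $[0,s^\star]$. So $x^\star$, $x_{\min}$ and $\mathcal L$ are unchanged, and $\mathcal Z_1$ still misses $\mathcal Z_+$. Also $\mu_\delta\to\mu$ uniformly, and

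$$
g_\delta\le-\delta^{-3/4}\quad\text{on }[\hat s-\delta,\hat s].
$$

*An orbit on which no switch can occur.* Let $x_\delta$ solve $w_\delta(x_\delta,\hat s)=1$, and let $\gamma_\delta$ be the perturbed orbit through $(x_\delta,\hat s)$. Then $x_\delta\to\hat x$. By Gronwall's lemma, $\gamma_\delta\to\gamma$ uniformly on $[x_\delta,x_+]$.

On this interval, $v=1-w_\delta=-\gamma_\delta'$ is nonnegative and $\partial_sw_\delta<0$. Therefore

$$
v'=-\partial_xw_\delta+v\,\partial_sw_\delta\le-\partial_xw_\delta\le C,
$$

with $C$ independent of $\delta$. Since $v(x_\delta)=0$, the orbit remains in the band $[\hat s-\delta,\hat s]$ over an interval of length at least $\sqrt{2\delta/C}$. For $x\in[x_-,x_+]$ and small $\delta$, it follows that

$$
h_\delta(x,\gamma_\delta(x))\le M\max_{[b,s^\star]}g-\delta^{-3/4}\sqrt{2\delta/C}<0 .
$$

By (11), none of these points belongs to $\mathcal B_\delta$.

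*The optimal switching points.* Fix a small $\varepsilon>0$ such that the states $P(x)=(x,M-x-\varepsilon)$, for $x\in[x_-,x_+]$, lie above the graphs of $\zeta$ and $\gamma$. As curves, their approach paths do not depend on $\delta$.

Regard the cost in (10) as a function of $x$ and of the switching point. It is continuous on a fixed compact set, and it converges uniformly as $\delta\to0$. Indeed, the orbits converge by Gronwall's lemma, and their entry times converge by the argument of Lemma 4.i.

By Theorem 2, the limiting cost has the unique minimizer $(x,\zeta(x))$. Hence all perturbed minimizers converge to this point, uniformly in $x$. For small $\delta$, they lie on the vertical part of the path. By (18), they are above $\gamma_\delta$ for $x=x_-$ and below it for $x=x_+$. They belong to $\mathcal B_\delta$, so none is on $\gamma_\delta$. This proves i, at $x=x_-$, and ii.

Finally, consider the set of $x$ having a minimizer above $\gamma_\delta$, and the set of $x$ having one below it. These sets are closed and nonempty, and they cover $[x_-,x_+]$. They must intersect, which proves iii. ∎

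## 7 Conclusion

We have obtained an optimal feedback for the landfill model in the whole barrier case (4), under H0 and H1. For the operation of a landfill, the results have three consequences.

- Under H2, the time to resume the maximal flow is given by one continuous curve, whether or not $\mathcal E_0$ meets the singular arc. The curve is computed from the equation $h=0$ and the boundary of $\mathcal Z_1$.
- Before using $\mathcal C_0$ as a stopping rule, one should check inequality (6). If it fails, the correct rule is the graph of $e$, which lies partly below $\mathcal C_0$.
- Outside H2, a uniformly small change in the growth rate can create additional switching thresholds. Formula (10) remains valid and selects the optimal switch.

We have not bounded the number of components of $\{e<c\}$. It would be useful to know whether this set is always an interval for Haldane growth.
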